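# REUSING COARSE MEASUREMENTS ALLOWS HIGH-PRECISION QUANTUM TRANSFORMERS IN THE STABLE REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum algorithms for deep networks usually either measure after each layer and lose information, or stay coherent and pay exponentially in the depth. We avoid both costs for stable vision transformers with GELU activations. Coarse measurements fix an expansion point for each layer, and whatever they miss is restored coherently. For $l$ layers and $n$ tokens of dimension $d$, we encode the logits and the gradient with end-to-end error $\epsilon$ using $\mathrm{poly}(\Gamma,l,d,\log(n/\epsilon))$ gates. Here $\Gamma$ bounds the weights, the total residual step, the Jacobians, and the ratio of the attention to a known pattern. The result covers diffuse attention on general inputs. It also covers sharp attention on inputs whose activations stay within distance $\Gamma$ of a stored reference, with shared-weight gradients scaled by $n^{-1/2}$. In the second setting we prove an exponential speedup over every classical algorithm, and show that the dependence on $\epsilon$ for a single classical output is optimal up to logarithms.

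## 1 INTRODUCTION

The transformer combines linear mixing of tokens with nonlinear operations on each token. Quantum linear algebra is well suited to the first ingredient. The second is the obstacle to depth, because a coherent nonlinearity calls the circuit for its input several times.

One response is to stay coherent. Guo et al. (2024) do so for a transformer block, and turn to full tomography for many layers. Rattew et al. (2025) evaluate residual convolutional networks with $k$ nonlinear layers at cost $\mathrm{polylog}(n/\epsilon)^k$, and suggest that this growth is hard to avoid. The review of Ji et al. (2026) lists polynomial dependence on depth as open for general coherent networks. Carleman methods are efficient under conditions such as weak nonlinearity (Liu et al., 2021; Jennings et al., 2025).

The other response is to measure between layers (Kerenidis et al., 2020). The paper *Measurement Information Multiple-Reuse Allows Deeper Quantum Transformer*, cited below as MIMR, passes the outcomes along the residual stream. Its Theorem 3.1 gives a forward pass and backpropagation with $\widetilde O(ld^2/(\epsilon\delta^2))$ queries, where $\epsilon$ is the computing accuracy and $\delta$ the tomography error. That theorem does not bound the error of the final output, and its speedup is measured against exact classical evaluation. For diffuse attention, classical subsampling of tokens already removes the dependence on $n$ (Chen et al., 2026; Levin & Chandrasekaran, 2026). Quantum nested Monte Carlo gives a further quadratic gain at fixed depth (Sun et al., 2026).

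This work improves the MIMR theorem in three ways, under the assumptions stated in Section 3.

1. **Accuracy.** The error is bounded end to end. The intermediate measurements have a precision independent of the target error, and the circuit encoding the outputs has size polynomial in $l$ and $\log(1/\epsilon)$.
2. **Cost.** For fixed $\Gamma$, the query bound becomes $\widetilde O(ld(1/\epsilon+1/\delta^2))$ for diffuse attention. It becomes $\widetilde O(ld+1/\epsilon+1/\delta^2)$ for sharp attention near a reference.
3. **Speedup.** For each fixed $q\ge2$, the second setting contains instances that need $\widetilde\Omega(n^{1-1/q})$ classical queries but only $\mathrm{polylog}(n)$ quantum gates.

## 2 MEASUREMENTS AS EXPANSION POINTS

### 2.1 MOTIVATION: A SAMPLE CANNOT REPLACE A LAYER OUTPUT

MIMR prepares an attention matrix $A$ by digital-analog conversion and then applies the value matrix $V$ by postselection. The hypotheses below hold when both steps succeed with amplitude at least $1/\kappa$. The analysis in MIMR treats $\kappa$ as a constant.

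**Proposition 2.1** *Let $A\in\mathbb R^{n\times n}$ be column stochastic and $Y=VA\ne0$. Suppose $\max A_{ij}\le\kappa\|A\|_F/n$ and $\|Y\|_F\ge\|V\|_F\|A\|_F/\kappa$. Then $A_{ij}\le\kappa^2/n$, and any matrix with $s$ nonzero entries has cosine similarity at most $\kappa^2\sqrt{s/n}$ with $Y$.*

**Proof** The first claim follows from $\|A\|_F^2\le n\max A_{ij}$. Each column of $Y$ has norm at most $\kappa\|V\|_F\|A\|_F/\sqrt n\le\kappa^2\|Y\|_F/\sqrt n$. The sparse matrix meets at most $s$ columns, so Cauchy–Schwarz gives the second claim. ∎

So in the regime where that algorithm is efficient, attention is diffuse, and polylogarithmically many samples retain a vanishing part of its output.

### 2.2 KEEPING THE UNMEASURED PART

We never substitute a measured value for an activation. We use it as an *anchor* around which the layer is expanded.

Let $u$ be the part that tomography misses. Its Euclidean norm $\|u\|$ may be large, but its largest token norm $\|u\|_\infty$ is small. The linearized layer transports $u$ coherently, and the nonlinear remainder has norm $O(\|u\|_\infty\|u\|)$. A fixed tomography precision therefore makes the expansion of the whole network converge geometrically, and terms with $O(\log(1/\epsilon))$ factors suffice.

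Expanding around a classical point is the pivot idea of Endo & Takahashi (2024) and Wang et al. (2026). Our addition is that the pivot only has to be close token by token. It can then be found with polylogarithmically many measurements.

## 3 QUANTUM VISION TRANSFORMER

Activations are tuples $z=(z_1,\dots,z_n)$ of tokens in $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|z\|_\infty=\max_j\|z_j\|$. The network has $L=2l$ sublayers:
$$z^0=X+P,\qquad z^{k+1}=f_k(z^k)=z^k+\lambda_kF_k(z^k),\qquad 0<\lambda_k\le1 .$$
Each branch $F_k$ first computes $x_j=\Pi z_j/\sqrt{1+\|\Pi z_j\|^2}$, where $\Pi$ subtracts the mean. Layer normalization with a positive regularizer takes this form after rescaling.

- A feedforward branch returns $W_2\phi(W_1x_j+c_1)+c_2$, where $\phi$ is GELU.
- An attention branch returns a sum over heads of $W_O\sum_i a_{ij}W_Vx_i$, where $a_{ij}\propto\exp\langle W_Kx_i,W_Qx_j\rangle$ and $\sum_ia_{ij}=1$.

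The logits are $o=Wz^L_1+c$, and $C$ is the cross-entropy loss. Hidden widths and the number of classes are $O(d)$. The weights are classical data, and $P$ is given by a *D-encoding*, an oracle for its entries.

Each head has a known *envelope*. This is a list of $n^{O(1)}$ permutations $\sigma_\omega$ of the tokens, with $\pi_{ij}=\Pr_\omega[\sigma_\omega(j)=i]$. We require $\sigma_\omega^{\pm1}$ and $\pi_{ij}$ to be computable with $\mathrm{polylog}(n)$ gates. Cyclic shifts give the uniform envelope $\pi_{ij}=1/n$. Mixing in a few local permutations allows sharp attention.

For a known $\Gamma\ge2$, we assume the following.

- **(A1)** The norms of the weight matrices and biases, $\|X\|_\infty$, $\|P\|_\infty$, the number of heads per layer, and $\sum_k\lambda_k$ are at most $\Gamma$.
- **(A2)** On the input $X$, every head satisfies $a_{ij}\le\Gamma\pi_{ij}$.
- **(A3)** On the input $X$, $\|\partial z^k/\partial z^j\|\le\Gamma$ for all $j\le k$.

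**Setting I (diffuse attention).** All envelopes are uniform, and a query to $X$ is a call to its D-encoding. By Proposition 2.1, this is the kind of attention for which MIMR is efficient.

**Setting II (near a reference).** The envelopes are arbitrary. A reference input $X^\circ$ satisfies (A1) and (A2), its activations $r^k$ have a D-encoding, and $\|z^k-r^k\|\le\Gamma$ for all $k$. A query to $X$ is a call to an A-encoding $U_w$ of $w=X-X^\circ$ with normalization $\Gamma$. For an amplitude-encoded image, one may take a blank reference, whose activations depend only on the parameters.

An *A-encoding* of $v$ with normalization $\alpha$ and error $\epsilon$ is a circuit $U$ with $\|\alpha(\langle0|\otimes I)U|0\rangle-v\|\le\epsilon$. Controlled and inverse calls are allowed.

Let $G$ be the gradient of $C$ with respect to $P$, the head parameters, and the parameters $\theta_k$ of every branch. In Setting II, the blocks $\nabla_{\theta_k}C$ are multiplied by $n^{-1/2}$.

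**Theorem 3.1 (Complexity of forward pass and backpropagation)** *Assume (A1)–(A3) and Setting I or II. A preprocessing stage with $\Gamma^{O(1)}\widetilde O(ld)$ queries to $X$ and $\mathrm{poly}(\Gamma,l,d,\log n)$ gates and other oracle calls produces a classical record. With probability at least $9/10$, the record has the following property.*

*For every $\epsilon\in(0,1)$, it yields an A-encoding of $(o,G)$ with normalization $\Gamma^{O(1)}$ and error $\epsilon$. In Setting II it also yields one of $z^L-r^L$. These circuits use $\mathrm{poly}(\Gamma,l,d,\log(n/\epsilon))$ gates and oracle calls. They query $X$ at most $\Gamma^{O(1)}\widetilde O(ld)$ times in Setting I, and $\Gamma^{O(1)}\widetilde O(1)$ times in Setting II.*

*Consequently, with probability at least $2/3$, one can estimate any chosen coordinate of $(o,G)$ to error $\epsilon$ and all coordinates to error $\delta$. The total number of queries to $X$ is*
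$$\Gamma^{O(1)}\,\widetilde O\!\left(ld\Big(\frac1\epsilon+\frac1{\delta^2}\Big)\right)\ \text{in Setting I},\qquad \Gamma^{O(1)}\,\widetilde O\!\left(ld+\frac1\epsilon+\frac1{\delta^2}\right)\ \text{in Setting II}.$$

**Remark.** The notation $\widetilde O$ hides polylogarithmic factors in all parameters, including $n$. Here $\epsilon$ and $\delta$ are errors of the final output, whereas in MIMR they are tolerances of internal steps. If every $\lambda_k=1$, then $\Gamma\ge2l$, and the bounds are polynomial rather than linear in $l$.

### 3.1 FRAMEWORK

The quantum-classical transfer layers run once and produce anchors $b^0,\dots,b^L$. In Setting II, $b^k$ is $r^k$ plus a sparse correction found by tomography. In Setting I, it is the activation of a network that attends to a few sampled tokens. The measured data are hard-wired into later circuits, so no quantum memory is written.

The quantum layers are power series around the anchors. Appendix C constructs them.

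### 3.2 FORWARD PASS

The deviation $z^k-b^k$ satisfies a recursion over all earlier layers. Unrolling it gives a sum over trees. We prove that the total normalization of the trees is bounded, and that trees with more than $T$ leaves carry at most a $2^{-T}$ fraction of it. One linear combination of unitaries then sums the small trees.

### 3.3 BACKPROPAGATION

The true Jacobians are small perturbations of the Jacobians at the anchors, so their products have an expansion of the same kind. Backpropagation reuses the record and needs no further intermediate measurement. The proof of Theorem 3.1 is in Appendix D.

## 4 LOWER BOUNDS

**Theorem 4.1** *Fix $q\ge2$ and let $n$ be a large power of two. For each statement below there is an explicit network with $\lambda_k=1$, $l,d=O(\log n)$ and $\Gamma=\mathrm{polylog}(n)$ for which it holds, at success probability $2/3$. Queries to all oracles are counted.*

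*(a) On inputs satisfying (A1)–(A3) in Setting II, estimating a logit to a small constant error takes $\widetilde\Omega(n^{1-1/q})$ classical queries. So does estimating a coordinate of $\nabla_PC$. This remains true if entries can be sampled by squared magnitude.*

*(b) On inputs satisfying (A1)–(A3) in Setting II, estimating a scaled shared-weight coordinate of $G$ to error $\epsilon$ takes $\Omega(1/\epsilon)$ quantum queries, for $1/n\le\epsilon\le\epsilon_0$ and a constant $\epsilon_0>0$.*

*(c) On D-encoded inputs that are only promised to satisfy (A1)–(A3), estimating a logit to error $1/2$ takes $\Omega(n^{1/5})$ quantum queries.*

Theorem 3.1 solves the problems in (a) with $\mathrm{polylog}(n)$ gates, which establishes the exponential speedup. Part (b) shows that neither the factor $1/\epsilon$ nor the scaling $n^{-1/2}$ can be improved beyond logarithms. Part (c) shows that a restriction such as Setting I or II is necessary. The proofs are in Appendix E.

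## 5 CONCLUSION

For stable, smooth transformers in our two settings, intermediate measurements only have to locate a point where the expansion converges. All further accuracy comes coherently, at polylogarithmic cost. With sharp attention near a reference, this gives a provable exponential speedup for both passes.

## 6 LIMITATIONS

The algorithm needs fault tolerance and the stated oracles, and we have not optimized its polynomial factors. For an unstable network, $\Gamma$ can be exponential in $l$. The analysis covers GELU but not the ReLU used in the analysis of MIMR. In Setting II, the distance to the reference is summed in squares over all tokens, which is a strong restriction. In Setting I, the logits have no exponential speedup, since the anchors of Appendix D.2 already approximate them classically.

## A SYMBOLS AND DEFINITIONS

The ket $|+\rangle$ is the uniform unit vector, and $\iota:\mathbb R^d\to\mathbb R^{nd}$ includes the first token. An *edge* is a pair $(j,\omega)$, with target $j$ and source $i=\sigma_\omega(j)$. The *density* of a head is $p_{j\omega}=a_{ij}/\pi_{ij}$, so that $\sum_ia_{ij}v_i=\mathbb E_\omega[p_{j\omega}v_i]$.

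A *field* $h$ is a family of matrices of size $\mathrm{poly}(d)$, indexed by tokens or edges. We write $\mathsf D(h)$ for their direct sum. Thus $\|\mathsf D(z)\|=\|z\|_\infty$.

A circuit with error $\xi$ is *efficient* if it uses $\mathrm{poly}(\Gamma,l,d,\log(n/\xi))$ gates and oracle calls. Oracles supply as many bits as requested. All digital arithmetic below needs only that many bits, so we suppress rounding errors. Each random step is run with failure probability at most $1/(100(L+1))$.

## B BASICS OF QUANTUM COMPUTING

### B.1 BLOCK-ENCODING

We use three facts from Gilyén et al. (2019). Relative errors $\xi$ cost factors polylogarithmic in $1/\xi$.

- Products multiply normalizations. A linear combination $\sum c_tA_t$ has normalization $\sum|c_t|\alpha_t$.
- If $\|A\|\le\nu$, a normalization $\alpha$ can be *amplified* to $2\nu$ with $\widetilde O(1+\alpha/\nu)$ calls.
- If $\|A^{-1}\|\le\nu$, then $A^{-1}$ can be encoded with normalization $O(\nu)$ using $\widetilde O(\alpha\nu)$ calls.

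The terms of a linear combination share their oracle calls, once their circuits are padded so that the calls occur at the same times.

A real matrix is *available* if it has efficient block-encodings with normalization $\mathrm{poly}(\Gamma,l,d,\log n)$ that never call $U_w$. In Setting I we require, in addition, normalization $\Gamma^{O(1)}$ and at most $\Gamma^{O(1)}\widetilde O(ld)$ queries to $X$.

A field of norm $\Gamma^{O(1)}$ whose blocks can be computed from a few tokens is available. We read the tokens, encode and amplify the block, and unread the tokens.

### B.2 QUANTUM TOMOGRAPHY

The next lemma is the method of Kerenidis et al. (2020), followed by shrinkage.

**Lemma B.1** *Given an A-encoding of $v\in\mathbb R^N$ with normalization $\alpha$, one can find a sparse list $s$ with $|s_t-v_t|\le\delta$ for all $t$ and with each $s_t$ between $0$ and $v_t$. The failure probability is at most $\xi$. The number of runs and the length of the list are $O((1+\alpha^2/\delta^2)\log(N/\xi))$.*

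**Proof** Measure the encoded state, and let $m_t$ be $\alpha$ times the square root of the frequency of outcome $t$ with zero ancillas. Bernstein's inequality gives $|m_t-|v_t||\le\delta/8$ for all $t$. Also $\|m\|\le\alpha$.

Repeat with $v+m$ to obtain $m'$. Since $v_t+m_t\ge-\delta/8$, the number $m'_t-m_t$ is within $\delta/2$ of $v_t$. Move it towards zero by $\delta/2$, stopping at zero. ∎

### B.3 WEIGHTED EXPRESSIONS

Fix some block-encoded real matrices, called *leaves*. We build *expressions* from them and assign each a *weight*.

1. A leaf with known norm bound $\nu$ has weight $4\nu$.
2. Transposing, or tensoring with an identity, preserves the weight.
3. Multiplying by an available matrix with known norm bound $\nu\ge1$ multiplies the weight by $2\nu$.
4. The product of two expressions has the product of their weights.
5. A sum $\sum c_t\mathsf M_t$ has weight $\sum|c_t|\,\mathrm{weight}(\mathsf M_t)$. We allow polynomially many terms, geometrically bounded power series, and averages over $t\in[0,1]$.

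We write $[\mathsf M]\le\nu$ if $\mathsf M$ has an expression of weight at most $\nu$. Adding a zero summand makes the weight exactly $\nu$.

Clearly $[\mathsf M]\le\nu$ implies $\|\mathsf M\|\le\nu$. This implication does not use availability, so each weight estimate below also proves an ordinary norm estimate.

Let $V_0|j\rangle=|j,j\rangle$. Then $\mathsf D(z)=(V_0^T\otimes I)(I\otimes z)$, so
$$[\mathsf D(z)]\le2[z].\tag{1}$$
Passing from amplitudes to diagonal matrices is also the basis of Rattew & Rebentrost (2023).

Choosing a summand at every sum turns an expression into a tree. In all our expressions, each reference to an earlier layer sits inside a product of two expressions. Hence only $O(1)$ operations separate successive products, and a tree with $T$ leaves has $O(T)$ nodes.

**Lemma B.2** *If $[\mathsf M]\le\nu$ by such an expression, then $\mathsf M$ has a block-encoding with normalization $\nu$ and error $\epsilon$. It makes $O(\log(2+\nu/\epsilon))$ calls to amplified leaves and available matrices, and is otherwise efficient.*

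**Proof** Sample a tree from the top down, choosing summands in proportion to their weights and expanding factors independently. Replace each available matrix and each leaf by its amplified encoding. Also replace each leaf by zero with probability $1/2$, as in the Russian roulette of Monte Carlo methods.

The value of the tree is a contraction, implemented by composing the encodings. By induction over the five rules, its expectation is $\mathsf M/\nu$.

A tree with more than $T$ leaves is nonzero with probability at most $2^{-T}$. We may therefore stop sampling and return zero as soon as $T$ products appear. For $T=\lceil\log_2(2+2\nu/\epsilon)\rceil$, this changes the expectation by at most $\epsilon/(2\nu)$.

The truncated sampler is an efficient classical algorithm. Prepare its random bits in uniform superposition, compute the description of the tree, run the described circuit, and uncompute the description. The block in which the random bits return to the uniform state is the required expectation. Running the $O(T)$ components at error $O(\epsilon/(\nu T))$ completes the proof. ∎

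### B.4 PRODUCTS OF JACOBIANS

**Lemma B.3** *Let $\Phi_{k,j}=(I+\lambda_{k-1}A_{k-1})\cdots(I+\lambda_jA_j)$. Suppose $\|A_m\|\le\beta$ and $\|\Phi_{k,j}\|\le K$ for all indices, with $1\le\beta,K\le\Gamma^{O(1)}$. Define $\Phi'$ in the same way from $A_m+R_m$.*

*(a) If the $A_m$ are block-encoded with normalization $2\beta$, then $\Phi_{k,j}$ can be encoded with normalization $\Gamma^{O(1)}$ using $\Gamma^{O(1)}\widetilde O(l)$ calls.*

*(b) If $\|R_m\|\le1/(2K\Gamma)$, then $\|\Phi'_{k,j}\|\le2K$.*

*(c) If $\Phi$ is available and $[R_m]\le1/(4K\Gamma)$, then $[\Phi'_{k,j}-\Phi_{k,j}]\le2K$.*

**Proof** (a) Split the layers into $O(\Gamma\beta)$ intervals, each either a single sublayer or satisfying $\beta\sum\lambda_m\le1$. The product $B_t$ over an interval has normalization $O(\beta)$. Following Berry (2014), invert $I-\sum_t|t+1\rangle\langle t|\otimes B_t$. The blocks of the inverse are partial products, so its norm is $O(K\Gamma\beta)$. One of these blocks is $\Phi_{k,j}$.

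(b, c) The difference $\Psi=\Phi'-\Phi$ satisfies
$$\Psi_{k,j}=\sum_{j\le m<k}\lambda_m\Phi_{k,m+1}\big(R_m\Phi_{m,j}+R_m\Psi_{m,j}\big).$$
Induct on $k$. In (b), the norm is at most $\Gamma K\cdot2K/(2K\Gamma)=K$. In (c), the weight is at most $\Gamma\cdot2K\cdot4K/(4K\Gamma)=2K$. ∎

## C IMPLEMENTATION DETAILS OF THE QUANTUM LAYERS

### C.1 OVERVIEW

By (A1), every activation satisfies $\|z^k\|_\infty\le3\Gamma^4$. Call a point $b$ *admissible* for a sublayer if $\|b\|_\infty\le4\Gamma^4$ and all its densities at $b$ are at most $2\Gamma$. Fix such a $b$ with a D-encoding.

A matrix function $\mathsf M(z)$ is *tame* at $b$ if, for some $\beta=\Gamma^{O(1)}$, the matrix $\mathsf M(b)$ is available with norm at most $\beta$, and
$$[\mathsf D(\Delta)]\le\nu\le1/\beta\quad\Longrightarrow\quad[\mathsf M(b+\Delta)-\mathsf M(b)]\le\beta\nu.\tag{2}$$
A field is tame if its direct sum is.

Tameness is preserved by transposes, by tensoring with identities, by sums of $\Gamma^{O(1)}$ terms, and by products. For products, use
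$$\mathsf M'\mathsf N'-\mathsf M\mathsf N=(\mathsf M'-\mathsf M)\mathsf N+\mathsf M(\mathsf N'-\mathsf N)+(\mathsf M'-\mathsf M)(\mathsf N'-\mathsf N).$$
It is also preserved by series $\sum_{m\ge0}C_m(\mathsf M(z)-\mathsf M(b))^m$ with available coefficients of norm at most $c=\Gamma^{O(1)}$. Indeed, if the difference has weight $\nu\le1/2$, the terms with $m\ge1$ have total weight at most $4c\nu$.

Put $E=I\otimes|+\rangle$ and $(Sv)_{j\omega}=v_{\sigma_\omega(j),\omega}$. The following operations are therefore also allowed.

- Copying a token field to edges by target gives $\mathsf D(h)\otimes I$.
- Copying it by source gives $S(\mathsf D(h)\otimes I)S^T$.
- Averaging an edge field over $\omega$ gives $E^T\mathsf D(h)E$.
- Turning a vector field $v_j$ into the field $\mathrm{diag}(v_j)$ works as in (1).

**Lemma C.1** *At an admissible D-encoded point, the densities and the field $F(z)_j$ are tame. There are also tame fields $\mathsf A,\mathsf B,\mathsf C$ with*
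$$dF_j=\mathsf A_j\,dz_j+\mathbb E_\omega[\mathsf B_{j\omega}\,dz_i]+\mathsf C_j\,d\theta,\tag{3}$$
*with one middle term for each head. The logits and their softmax are tame functions of $z^L$.*

The next three subsections prove this lemma. Write $\mathcal B$ for the operator in the middle term of (3). For each head it equals $E^T\mathsf D(\mathsf B)SE$. Hence
$$DF=\mathsf D(\mathsf A)+\mathcal B\qquad\text{and}\qquad n^{-1/2}D_\theta F=\mathsf D(\mathsf C)(|+\rangle\otimes I)$$
are tame.

We fix one $\beta=\Gamma^{O(1)}$ for all these functions. Treating $\mathsf D(\Delta)$ as a formal leaf and enlarging $\beta$, we also obtain, at every admissible point,
$$\|DF(b+\Delta)-DF(b)\|,\ \ \|p(b+\Delta)-p(b)\|_\infty\ \le\ \beta\|\Delta\|_\infty\qquad\text{if }\|\Delta\|_\infty\le1/\beta.\tag{4}$$

### C.2 QNORM AND QFFN

The scalar field $t_j=1+z_j^T\Pi z_j$ is tame and at least $1$. The Taylor coefficients of $t^{-1/2}$ at any $t\ge1$ are at most $1$ in absolute value. So $x_j=t_j^{-1/2}\Pi z_j$ and its Jacobian $t_j^{-1/2}(\Pi-x_jx_j^T)$ are tame.

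Write $\phi(t)=t\psi(t)$, where $\psi$ is the normal distribution function. Both $\psi$ and $\phi'$ are entire and bounded on $|\mathrm{Im}\,t|\le1$. Their Taylor coefficients at real points are therefore uniformly bounded, and they are efficiently computable. For $v=W_1x_j+c_1$, it follows that $\phi(v)=\psi(\mathrm{diag}\,v)v$ and $\phi'(\mathrm{diag}\,v)$ are tame.

The chain rule now gives (3) with $\mathsf B=0$. For parameter derivatives, use $(dW)x=(x^T\otimes I)\,\mathrm{vec}(dW)$.

### C.3 QUANTUM ATTENTION

The fields $\mathbf q_j=W_Qx_j$, $\mathbf k_i=W_Kx_i$, $\mathbf v_i=W_Vx_i$ and $\chi_{j\omega}=\mathbf k_i^T\mathbf q_j$ are tame.

We first show that $p(b)$ is available. The computable numbers $e^{\chi_{j\omega}(b)}/\pi_{ij}$ equal $Z_jp_{j\omega}(b)$, where $Z_j$ is the softmax denominator. They have mean $Z_j$ and lie in $[0,2\Gamma Z_j]$. Draw $\widetilde O(\Gamma)$ values of $\omega$ once and record them. By the Chernoff bound, the resulting averages satisfy $\widetilde Z_j\in[Z_j/2,2Z_j]$ for all $j$ simultaneously.

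The field $Z_jp_{j\omega}(b)/\widetilde Z_j$ is then computable and bounded by $4\Gamma$. Its average over $\omega$ is $Z_j/\widetilde Z_j\in[1/2,2]$. Inverting this average and multiplying gives $p(b)$ to any precision. In Setting I, this uses $\Gamma^{O(1)}\widetilde O(d)$ queries to $X$.

Next,
$$p_{j\omega}(z)=\frac{p_{j\omega}(b)\,e^{\chi_{j\omega}(z)-\chi_{j\omega}(b)}}{\mathbb E_{\omega'}\big[p_{j\omega'}(b)\,e^{\chi_{j\omega'}(z)-\chi_{j\omega'}(b)}\big]}.$$
At $z=b$ the exponents vanish and the denominator is $1$. The series for $e^t$ at $0$ and for $1/t$ at $1$ show that $p$ is tame. So is $y_j=\mathbb E_\omega[p_{j\omega}\mathbf v_i]$. Finally,
$$dy_j=\mathbb E_\omega\,p_{j\omega}\big[d\mathbf v_i+(\mathbf v_i-y_j)(\mathbf q_j^Td\mathbf k_i+\mathbf k_i^Td\mathbf q_j)\big],$$
which gives (3).

### C.4 QHEAD

The logits are affine in $z^L_1$. Let $\hat o$ be their value at $b$, let $\hat p=\mathrm{softmax}(\hat o)$, and let $\Lambda=\mathrm{diag}(e^{o-\hat o})$. Then
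$$\mathrm{softmax}(o)=\Lambda\hat p\big/\big(\sqrt{\hat p}^{\,T}\Lambda\sqrt{\hat p}\big),$$
which is tame by the same two series. This proves Lemma C.1. ∎

### C.5 SPARSE CHANGES

**Lemma C.2** *In Setting II, let $b,r$ be admissible and D-encoded. Suppose they differ only on a known set $\mathcal T$ of $\mathrm{poly}(\Gamma,l,d,\log n)$ tokens. Then the vector $F(b)-F(r)$ is available.*

**Proof** The part supported on $\mathcal T$ is $\mathsf D(F(b)-F(r))\mathbf 1_{\mathcal T}$, which is available. For a feedforward branch there is no other part.

For an attention head, let $j\notin\mathcal T$. Use primes for values at $b$, and no primes for values at $r$. Set
$$m_j=\mathbb E_\omega[1_{i\in\mathcal T}\,p_{j\omega}],\qquad\bar y_j=\mathbb E_\omega[1_{i\notin\mathcal T}\,p_{j\omega}\mathbf v_i].$$
On sources outside $\mathcal T$, the two densities are proportional and the values agree. Thus $(1-m_j)\bar y'_j=(1-m'_j)\bar y_j$, which rearranges to
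$$y'_j-y_j=\mathbb E_\omega\,1_{i\in\mathcal T}\big[p'_{j\omega}(\mathbf v'_i-\bar y_j)-p_{j\omega}(\mathbf v_i-\bar y'_j)\big].$$
Let $h$ be the bracket multiplied by $1_{j\notin\mathcal T}$. It is an available edge field, and the remaining part of $y'-y$ is $E^T\mathsf D(h)SE\mathbf 1_{\mathcal T}$. ∎

## D PROOF OF THEOREM 3.1

Fix $\eta=\Gamma^{-O(1)}$ with $\eta\le1/(16\beta\Gamma^2)$. We construct D-encoded anchors such that
$$[\mathsf D(z^k-b^k)]\le\eta\qquad(0\le k\le L).\tag{5}$$
Let $J_k=Df_k(b^k)$ and $\Phi_{k,j}=J_{k-1}\cdots J_j$.

Suppose (5) holds for all indices below $k$. By (A2) and (4), those anchors are admissible. By (A3), (4) and Lemma B.3(b), all products of $J_0,\dots,J_{k-1}$ over intervals have norm at most $2\Gamma$. By Lemma B.3(a), they are available. We use these consequences at each inductive step.

### D.1 FORWARD PASS IN SETTING II

Define the affine model and its two residuals by
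$$\tilde z^0=z^0,\qquad\tilde z^{j+1}=f_j(b^j)+J_j(\tilde z^j-b^j),\qquad u^j=\tilde z^j-b^j,\qquad e^j=z^j-\tilde z^j.$$
The leaves will be the vectors $u^j$ and the matrices $\mathsf D(u^j)$.

**Lemma D.1** *Let $b^0,\dots,b^{k-1}$ be admissible, with Jacobian products of norm at most $2\Gamma$. Let $0<\eta\le1/(8\beta\Gamma^2)$. Suppose that $\|u^j\|\le\nu$ and $\|u^j\|_\infty\le\tau$ for $j<k$, where $\nu\ge1$ and $\tau\nu\le\eta^2/64$. Then $[e^k]\le\eta/4$.*

**Proof** We have $e^0=0$ and $e^{j+1}=J_je^j+\lambda_j\rho^j$. Dropping the layer index,
$$\rho=\int_0^1\big(DF(b+tu)-DF(b)\big)u\,dt+\int_0^1\big(DF(b+u+te)-DF(b)\big)e\,dt.$$
Assume inductively that $[e^j]\le\eta/4$ for $j<k$. By (1), $[\mathsf D(u+te)]\le4\tau+\eta/2\le\eta$. Then (2) gives
$$[\rho^j]\le4\beta\tau\cdot4\nu+\beta\eta\cdot\eta/4\le\beta\eta^2/2.$$
Since $e^k=\sum_{j<k}\lambda_j\Phi_{k,j+1}\rho^j$, we get $[e^k]\le\Gamma\cdot4\Gamma\cdot\beta\eta^2/2\le\eta/4$. ∎

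Take $\nu=\Gamma+1$ and $\tau=\eta^2/(64\nu)$. Suppose the anchors $b^j=r^j+s^j$ have been found for $j<k$, with $s^j$ sparse, and satisfy (5) and the bounds of Lemma D.1. Then
$$\|\tilde z^k-r^k\|\le\|z^k-r^k\|+\|e^k\|\le\Gamma+1.$$
Unrolling the affine model gives
$$\tilde z^k-r^k=\Phi_{k,0}w+\sum_{j<k}\lambda_j\Phi_{k,j+1}\big(F_j(b^j)-F_j(r^j)-DF_j(b^j)s^j\big).$$
The sum is available by Lemma C.2. Its norm is $O(\Gamma^2)$, because the other two terms have that norm. After amplifying the sum and $\Phi_{k,0}$, we obtain an A-encoding of $\tilde z^k-r^k$ with normalization $O(\Gamma^2)$ and **one** call to $U_w$.

Apply Lemma B.1 at precision $\tau/\sqrt d$. Let $s^k$ be the result and put $b^k=r^k+s^k$. Then $\|u^k\|_\infty\le\tau$, and shrinkage ensures $\|u^k\|\le\Gamma+1$. Moreover,
$$[\mathsf D(z^k-b^k)]\le[\mathsf D(u^k)]+[\mathsf D(e^k)]\le4\tau+\eta/2\le\eta.$$
This closes the induction.

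Each step uses $\Gamma^{O(1)}\widetilde O(d)$ queries to $X$. The anchor $b^k$ is read directly from the reference and the recorded list, so circuit sizes do not compound across layers. Each amplified leaf costs $\Gamma^{O(1)}\widetilde O(1)$ queries to $X$.

### D.2 FORWARD PASS IN SETTING I

If $\sqrt n<4\beta\Gamma^2$, read all of $X$ and compute classically. Otherwise, index the edges by $(j,i)$ and merge the heads, so that $(\mathcal Bv)_j=n^{-1}\sum_i\mathsf B_{ji}v_i$.

**Anchors.** Put $b^0=z^0$ and $b^{k+1}=b^k+\lambda_k\widetilde F_k(b^k)$. Here $\widetilde F_k$ restricts attention to a fresh multiset of $\Gamma^{O(1)}\widetilde O(\tau^{-2})$ uniformly sampled tokens, with $\tau=\Gamma^{-O(1)}$ fixed below.

At an admissible $b^k$, the densities and values are bounded. Apply the vector Hoeffding inequality to the numerator and denominator of each head, and take a union bound over targets. This shows that $h^k=F_k(b^k)-\widetilde F_k(b^k)$ satisfies $\|h^k\|_\infty\le\tau$.

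Storing the sampled tokens costs $\Gamma^{O(1)}\widetilde O(ld)$ queries. Afterwards, any $b^k_j$ can be computed from $X_j$, $P_j$ and the record. The leaves are the available matrices $\mathsf D(h^k)$.

**Propagation.** Let $\Theta_{k,j}$ be the block-diagonal products of the matrices $I+\lambda_m\mathsf D(\mathsf A_m)$ at the anchors. Then
$$\Phi_{k,j}-\Theta_{k,j}=\sum_m\lambda_m\Phi_{k,m+1}\mathcal B_m\Theta_{m,j}=\sum_m\lambda_m\Theta_{k,m+1}\mathcal B_m\Phi_{m,j}.\tag{6}$$
On vectors supported on one token, $\mathcal B_m$ has norm at most $\beta/\sqrt n$. The first sum and induction therefore give
$$\|\Theta_{k,j}\|\le2\Gamma+8\beta\Gamma^3/\sqrt n\le4\Gamma.$$
So $\Theta$ is available by Lemma B.3(a).

We also have the identities
$$\mathsf D(\Theta v)=\Theta\,\mathsf D(v),\qquad n^{-1/2}v=\mathsf D(v)|+\rangle,\qquad\mathsf D(\mathcal Bv)=E^T\mathsf D(\mathsf B)(I\otimes n^{-1/2}v).\tag{7}$$
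With the second sum in (6), they give $[\mathsf D(\Phi_{k,j}v)]\le\beta'[\mathsf D(v)]$ for some $\beta'=\Gamma^{O(1)}$ independent of $\eta$.

**Induction.** The deviation $\Delta^k=z^k-b^k$ satisfies
$$\Delta^k=\sum_{j<k}\lambda_j\Phi_{k,j+1}(\rho^j+h^j),\qquad\rho^j=\int_0^1\big(DF_j(b^j+t\Delta^j)-DF_j(b^j)\big)\Delta^j\,dt.$$
Suppose (5) holds below $k$. Apply (2) to $\mathsf A$ and $\mathsf B$, and then use (7). After enlarging $\beta'$, this gives $[\mathsf D(\rho^j)]\le\beta'\eta^2$. Hence
$$[\mathsf D(\Delta^k)]\le\Gamma\beta'(\beta'\eta^2+4\tau).$$
Choosing $\eta\le1/(2\Gamma\beta'^2)$ and $\tau=\eta/(8\Gamma\beta')$ proves (5).

### D.3 BACKPROPAGATION AND READOUT

Call a matrix *represented* if it is the sum of an available matrix of norm $\Gamma^{O(1)}$ and an expression of weight $\Gamma^{O(1)}$. This property is preserved by transposes, by products of boundedly many factors, and by sums with coefficients $\lambda_k$.

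By (5), the value of every tame function at the true activations is represented. This includes $o$, $z^L_1$ and $\nabla_oC=\mathrm{softmax}(o)-|\mathrm{label}\rangle$. It therefore includes the head gradients and $g=W^T\nabla_oC$.

Use primes for Jacobians on the true trajectory. Since $\beta\eta\le1/(16\Gamma^2)$, Lemma B.3(c) shows that $\Phi'$ is represented, and in Setting I so is $\Theta'$. The chain rule gives
$$\nabla_PC=\Phi'^{\,T}_{L,0}\,\iota g,\qquad\nabla_{\theta_k}C=\lambda_k\big(\iota^T\Phi'_{L,k+1}D_\theta F_k\big)^Tg.$$
Because $n^{-1/2}D_\theta F_k$ is tame, $G$ is represented in Setting II. So is $z^L-r^L=s^L+u^L+e^L$.

In Setting I, the second sum in (6) removes the scaling:
$$\iota^T\Phi'_{L,k+1}D_\theta F_k=(\iota^T\Theta'_{L,k+1}\iota)\,\mathsf C'_{k,1}+\sum_{m>k}\lambda_m(\iota^T\Theta'_{L,m+1}\iota)\,(\sqrt n\,\iota^T\mathcal B'_m)\,\Phi'_{m,k+1}\,(n^{-1/2}D_\theta F_k).$$
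Here $\mathsf C'_{k,1}$ is the first-token block of $D_\theta F_k$. The matrix $\sqrt n\,\iota^T\mathcal B=\iota^TE^T\mathsf D(\mathsf B)(|1\rangle\otimes I)$ is tame. Every factor is thus represented, and so is $G$.

Lemma B.2 now gives the A-encodings, using $\widetilde O(1)$ leaves and available matrices. In Setting II only the leaves query $X$. In Setting I each component makes $\Gamma^{O(1)}\widetilde O(ld)$ queries. This proves the circuit bounds.

A Hadamard test with amplitude estimation (Brassard et al., 2002) estimates one coordinate in $\Gamma^{O(1)}O(1/\epsilon)$ runs. Lemma B.1 estimates all coordinates in $\Gamma^{O(1)}\widetilde O(1/\delta^2)$ runs. Adding the preprocessing cost proves the theorem. ∎

## E PROOF OF THEOREM 4.1

### E.1 THE NETWORK

Let $n=2^m$. Index the tokens by $j\in\{0,1\}^m$, with class token $0^m$. Each token holds:

- its position $\mathbf p_j\in\{\pm1\}^m$, supplied by $P$;
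- signs $\varepsilon_1(j),\dots,\varepsilon_q(j)$, supplied by the input;
- a number $\zeta_j\in\mathbb C=\mathbb R^2$, called the data channel.

Embed these by $v\mapsto(v,-v)/\sqrt2$, so that $\Pi$ fixes them. When $\zeta=0$, normalization divides every token by $\mu=\sqrt{1+m+q}$. We multiply all input weights by $\mu$ to undo this.

Every branch below writes only to $\zeta$ and vanishes whenever $\zeta=0$. Thus the point $r$ with $\zeta=0$ is fixed by every sublayer. The Jacobians at $r$ act as the identity on the orthogonal complement of the data channel.

**Phases.** Let $t$ be a real component of $\zeta_j$ and $\varepsilon$ a position or sign channel. The combinations $\phi(\varepsilon+t)-\phi(\varepsilon)$ and $\phi(t)$ have differentials $\phi'(\varepsilon)\,dt$ and $dt/2$ at $r$. Since $\phi'(1)\ne\phi'(-1)$, a constant number of neurons can make the Jacobian multiply $\zeta_j$ by any phase depending on $\varepsilon$.

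**Mixing.** Use two heads with value $\zeta_i$ and scores $m\langle\mathbf p_i,\mathbf p_j\rangle$ and $m\langle\mathbf p_i,\mathbf p_{j\oplus t}\rangle$, where $j\oplus t$ flips bit $t$. At $r$, their attention matrices are within $2me^{-2m}$ of $I$ and of the bit flip $\mathsf X_t$. All other entries are at most $e^{-2m}\le1/n$. The densities are therefore at most $2$ for envelopes that mix the permutation equally with the uniform envelope.

With output coefficients $2^{-1/2}-1$ and $2^{-1/2}\mathrm i$, the Jacobian approximates $(I+\mathrm i\mathsf X_t)/\sqrt2$. Multiplying on both sides by the phase $\mathrm{diag}(1,-\mathrm i)$ gives the Hadamard gate $H$ on bit $t$.

Unused sublayers have zero weights. Hence any circuit of $O(m)$ Hadamard gates and sign matrices $D_t=\mathrm{diag}(\varepsilon_t)$ is realized with $L=O(m)$. Each Jacobian at $r$ is within $O(me^{-2m})$ of an orthogonal matrix $U_k$, and $U=U_{L-1}\cdots U_0$ applies the circuit to $\zeta$.

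**Nonlinear error.** Let $\beta=m^{O(1)}$ be the constant in (4) for these sublayers, and put $\gamma=1/(\beta L^2)$. Suppose $\|z^0-r\|\le\gamma$. By (4) and induction,
$$\|z^k-r\|\le(1+3/L^2)^k\gamma\le2\gamma,$$
and every Jacobian on the segment from $r$ to $z^k$ is within $3/L^2$ of $U_k$. So the densities are at most $3$, the Jacobian products have norm at most $2$, and
$$\|z^L-r-U(z^0-r)\|=O(\gamma/L),\qquad\|\partial z^L/\partial z^0-U\|=O(1/L).\tag{8}$$

In (a) and (c) the two logits are $(o_1,0)$ with $o_1=\gamma^{-1}\mathrm{Re}\,\zeta_{0^m}$. The label is the second class, so $C=\log(1+e^{o_1})$. All assumptions then hold with $\Gamma=m^{O(1)}$.

### E.2 THE THREE BOUNDS

**(a)** Take the circuit $H^{\otimes m}D_1H^{\otimes m}\cdots D_qH^{\otimes m}$. Its amplitude from $0^m$ to $0^m$ is the $q$-fold Forrelation $\mathrm{forr}\in[-1,1]$ of Aaronson & Ambainis (2018). Theorem 1.3 of Bansal & Sinha (2021) states that, for fixed $q\ge2$, distinguishing $\mathrm{forr}\ge2^{-5q}$ from $|\mathrm{forr}|\le2^{-5q-1}$ takes $\widetilde\Omega(n^{1-1/q})$ randomized queries.

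Use $r$ as the reference, and let $w$ place $\gamma$ in the data channel of the class token. By (8), $o_1=\mathrm{forr}+o(1)$. The corresponding coordinate of $\nabla_PC$ is
$$\frac1{\sqrt2\,\gamma}\left(\frac{\mathrm{forr}}{1+e^{-\mathrm{forr}}}+o(1)\right).$$
The function $t/(1+e^{-t})$ is strictly increasing on $[-1,1]$, so either estimate solves the Forrelation problem.

Each oracle entry reveals at most one sign. The magnitudes of all entries are known in advance, so sampling by squared magnitude reveals nothing more. This proves (a).

**(b)** Take $w=0$ and $o_1=\mathrm{Re}\,\zeta_{0^m}$. Start with a feedforward sublayer whose parameters are zero, and follow it by $H^{\otimes m}D_1$. Changing its bias $c_2$ in the real data direction adds the same number to every $\zeta_j$. The corresponding coordinate of $G$ is therefore
$$\frac1{2\sqrt2}\cdot\frac1n\sum_j\varepsilon_1(j)+O(m^2e^{-2m}).$$
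The last term is $o(1/n)$. Estimating the mean of $n$ signs to error $O(\epsilon)$, for $1/n\le\epsilon\le\epsilon_0$, takes $\Omega(1/\epsilon)$ quantum queries (Nayak & Wu, 1999). Each of our oracles is simulated by $O(1)$ sign queries. This proves (b).

**(c)** Drop the sign channels and take the circuit $H^{\otimes m}$. Put $R=n^{1/5}$ and $\zeta_j=\gamma R\,\varepsilon_j/\sqrt n$. The signs $\varepsilon_j$ are independent, with common mean $\vartheta=\pm1/R$.

Let $b^k$ be the exact trajectory of the mean input, whose data channel is $\pm\gamma|+\rangle$. By (8), its logit is $\pm1+o(1)$.

For these anchors, $u^k=\Phi_{k,0}(z^0-b^0)$, so $\|u^k\|\le4\gamma R\le R$. Each entry of $u^k$ is a sum of independent centered variables. Hoeffding's inequality gives $\|u^k\|_\infty=\widetilde O(R/\sqrt n)$ for all $k$, with probability $1-o(1)$.

The product of these two bounds is $\widetilde O(n^{-1/10})$. Lemma D.1, read as a norm estimate, therefore applies with $\eta=n^{-1/25}$ and gives $\|z^k-b^k\|_\infty\le\eta$. By (4) and Lemma B.3(b), the random input satisfies (A1)–(A3) with $\Gamma=m^{O(1)}$, and its logit is $\pm1+o(1)$.

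An algorithm with $T$ queries thus distinguishes $\vartheta=1/R$ from $\vartheta=-1/R$ with constant advantage. Its average acceptance probability is a polynomial in $\vartheta$ of degree at most $2T$ (Beals et al., 2001), with values in $[0,1]$ on $[-1,1]$. Bernstein's inequality for polynomials bounds its derivative on $[-1/2,1/2]$ by $O(T)$. Hence $T=\Omega(R)=\Omega(n^{1/5})$. ∎
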